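# Capacity of Quantum Private Information Retrieval with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round quantum private information retrieval (QPIR) when part of every answer is lost. Each of $n\ge2$ non-colluding servers stores the same $f\ge2$ files, and the servers share prior entanglement. Each answer consists of packets of unrestricted size. Either a fixed fraction $p$ of each answer's packets arrives, or each packet arrives independently with probability $p$. In both models, we prove that the symmetric QPIR capacity is $p(n-1+\tau)/n$, where $\tau=(2p-1)^+$ for $n=2$ and $\tau=((2p-1)^+/p)^n$ for $n\ge3$. Without server secrecy, the capacity is the larger of this value and $p$ times the classical PIR capacity. For three or more servers, the entangled protocol encodes a GHZ state in a different direction of a tensor-product code at each server. The converse rests on a tight entropy inequality for partially erased multipartite states. In contrast to the lossless case, every additional server increases the symmetric capacity when $0<p<1$, and a second round increases it when $1/2<p<1$.

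## I. Introduction

In private information retrieval (PIR) [1], a user obtains one of $f$ files from $n$ servers while hiding its index from each server. The capacity is the best ratio of file size to download size. For classical answers it is $(1-n^{-1})/(1-n^{-f})$ [2]. It is $1-n^{-1}$ for symmetric PIR, where the user must also learn nothing about the other files [3].

Song and Hayashi [4] proved that the capacity becomes $1$ when the servers share entanglement and answer with quantum systems. Their result has three notable features: servers beyond the second give no gain, server secrecy costs nothing, and additional rounds give no gain. All three hold because two EPR-sharing servers already meet the dimension bound.

In this paper, we ask what remains of these features when *every server loses part of its answer*, and which shared state is then optimal. The paper [4] names noisy channels as a future problem and observes that the QPIR capacity lies between the quantum and the classical capacity of the channel. If a fraction $p$ arrives, these bounds are $(2p-1)^+$ and $p$ [5].

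Later work has treated colluding servers [6] and coded storage [7]. The papers [8], [9] construct protocols that tolerate unresponsive servers, and [10] studies sum computation with erased servers. There, an erased server loses its whole answer, and a bounded number of servers are affected. Classical PIR over noisy channels was studied in [11]. To our knowledge, no exact QPIR capacity was known when all links are lossy.

We determine the one-round capacity for all $n$, $f$ and $p$, with and without server secrecy, when the packet size is unrestricted (Table I).

**Table I. One-round capacities when a fraction $p$ arrives. Here $\lambda=(2p-1)^+/p$.**

| | Classical answers | Entangled servers |
|---|---|---|
| Symmetric, $n=2$ | $p/2$ | $\max\{p/2,\ p^2\}$ |
| Symmetric, $n\ge3$ | $p\,\dfrac{n-1}{n}$ | $p\,\dfrac{n-1+\lambda^n}{n}$ |
| Non-symmetric | $p\,\dfrac{1-n^{-1}}{1-n^{-f}}$ | the larger of the classical value and the symmetric QPIR capacity |

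None of the three features survives in general. First, the symmetric capacity is strictly increasing in $n$ for $0<p<1$. Secondly, server secrecy is free only above an explicit threshold on $p$. Thirdly, two rounds achieve a higher symmetric rate than one round whenever $1/2<p<1$. This last effect is also absent from lossless classical PIR [12].

For $p>1/2$, the optimal symmetric protocol changes form between two and three servers. Two servers arrange EPR pairs in a square array, and one sends the rows while the other sends the columns. Three or more servers share a GHZ state indexed by polynomials in $n$ variables, and the $t$-th server sends restrictions in the $t$-th variable. For example, suppose that each server loses one packet out of three. Quantum error correction followed by the protocol of [4] gives rate $1/3$. The two-server capacity is $4/9$, which is also the classical symmetric capacity with three servers. The three-server quantum capacity with server secrecy is $17/36$.

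Our protocols build on the queries of [1], [3], the two-server protocol of [4], dense coding with GHZ states [13], and product codes [14]. The converse uses the file-by-file recursion of [2]. Averaging strong subadditivity over erasure patterns is the method behind the entropic Singleton bounds of [15]. The closest use of it that we know is [16], where one encoder stores a quantum message in two groups of erasure-prone systems. Our Proposition IV.1 concerns any number of groups, and part of its proof resembles the analysis of the greedy algorithm in [17]. The new ingredients are that proposition and the encoded GHZ state that attains it.

The paper is organized as follows. Section II defines the problem and states the main theorem. Section III constructs the protocols, and Section IV proves the converse. Section V treats two rounds, and Section VI concludes. The Appendix proves the entropy inequality.

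*Notations.* We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. Logarithms have base two. $H$ and $I$ denote von Neumann entropy and mutual information. Classical variables are treated as diagonal quantum systems.

## II. QPIR Protocol and Main Theorem

### A. Formal definition of QPIR protocol with packet loss

Apart from the loss, the model is that of [4]. Let $n,f\ge2$. Every server stores $W=(W_1,\dots,W_f)$, where the files are independent and uniform on a set of size $M$. We put $L=\log M$. The servers share an arbitrary finite-dimensional state that does not depend on the files or queries, and they do not communicate. All parties follow the protocol.

*1) Protocol.* The user has a uniform index $K\in[f]$ and generates classical queries $Q=(Q_1,\dots,Q_n)$, with $(K,Q)$ independent of $W$. Server $t$ receives $Q_t\in\mathcal Q_t$ and applies to its share a quantum channel depending on $(Q_t,W)$. The output is a system
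$$A_t=A_{t,1}\otimes\cdots\otimes A_{t,m},$$
whose factors are called *packets*. The packet dimensions are chosen by the protocol and need not be equal.

Only the packets indexed by a random set $S_t\subseteq[m]$ arrive. The sets $S_1,\dots,S_n$ are mutually independent and independent of $(W,K,Q)$. We consider two laws.

- **Fixed-fraction loss.** Integers $1\le k\le m$ are given, $S_t$ is a uniformly random $k$-subset, and $p=k/m$.
- **Independent loss.** A number $p\in(0,1]$ is given, the protocol chooses $m$, and each index belongs to $S_t$ independently with probability $p$.

Let $\varepsilon=1-p$. We denote the received part of $A_t$ by $B_t$ and the lost part by $E_t$. We write $B=B_1\cdots B_n$ and $S=(S_1,\dots,S_n)$. The user measures $B$, depending on $(K,Q,S)$, and outputs $\hat W$.

*2) Security.* The error probability, the user secrecy and the server secrecy are measured by
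$$P_{\rm err}=\Pr[\hat W\ne W_K],\qquad S_{\rm user}=\max_t I(K;Q_t),\qquad S_{\rm serv}=I(W_{K^c};BQS\mid K),$$
where $W_{K^c}$ is the collection of the files other than $W_K$. The local state of server $t$ depends only on $(Q_t,W)$, so including it would not change $S_{\rm user}$.

*3) Costs, rate, and capacity.* The upload cost is $U=\sum_t\log|\mathcal Q_t|$. The download cost $D=\sum_t\log\dim A_t$ counts lost packets as well. The rate is $L/D$.

The capacity $C$ is the supremum of $\liminf L/D$ over sequences of protocols with $L\to\infty$, $P_{\rm err}\to0$ and $S_{\rm user}\to0$. The symmetric capacity $C_{\rm sym}$ is defined with the further condition $S_{\rm serv}/L\to0$.

### B. Main result

Define
$$\lambda=\frac{(2p-1)^+}{p},\qquad 
\tau=\tau_n(p)=\begin{cases}(2p-1)^+&\text{if } n=2,\\ \lambda^n&\text{if } n\ge3.\end{cases}$$

**Theorem II.1.** *In both loss models, the one-round capacities are*
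$$C_{\rm sym}=\frac pn\,(n-1+\tau),\qquad C=\max\left\{C_{\rm sym},\ p\,\frac{1-n^{-1}}{1-n^{-f}}\right\}.\tag{1}$$
*They are achieved with $S_{\rm user}=0$ and $U/D\to0$, and with $S_{\rm serv}=0$ in the symmetric case. Under fixed-fraction loss, they are achieved with zero error for every loss pattern.*

*Proof.* Section III gives protocols with these rates, and Section IV gives the matching upper bounds. ∎

The last sentence of the theorem shows that (1) is also the capacity when an adversary chooses which $m-k$ packets each server loses. For $p=1$, both capacities equal $1$, as in [4]. For classical answers, (1) holds with $\tau=0$ (Remark IV.1).

**Corollary II.1.** *In the setting of Theorem II.1, let $0<p<1$.*

1. *Entangled servers have a higher symmetric capacity than classical servers if and only if $p>1/2$.*
2. *$C=C_{\rm sym}$ if and only if $\tau\ge(n-1)/(n^f-1)$.*
3. *$C_{\rm sym}$ is strictly increasing in $n$, and $(2p-1)^+<C_{\rm sym}\le C<p$.*

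*Proof.* The first two items follow by comparing the expressions in (1). For the third, write $C_{\rm sym}=p\,(1-(1-\tau_n)/n)$. Monotonicity is clear if $p\le1/2$.

If $p>1/2$, then $0<\lambda<1$. The number $(1-\lambda^n)/n$ is $1-\lambda$ times the mean of $1,\lambda,\dots,\lambda^{n-1}$, so it decreases strictly in $n$. For the step from two servers to three, we have $(1-\tau_2)/2=\varepsilon=(1-\lambda)/(2-\lambda)$, and hence
$$\frac{1-\tau_2}{2}-\frac{1-\tau_3}{3}=\frac{(1-\lambda)^3(1+\lambda)}{3(2-\lambda)}>0 .$$
The remaining inequalities follow from $C_{\rm sym}\ge p^2>(2p-1)^+$, $\tau<1$ and $f\ge2$. ∎

Our protocols use large packets. In the following cases, this is unnecessary.

**Corollary II.2.** *Consider independent loss where each packet must be one qudit of a fixed dimension $d\ge2$, so that each link is a memoryless quantum erasure channel. The values in (1) are upper bounds on the capacities. They equal the capacities if $n=2$ or $p\le1/2$.*

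The proof is in Section III-E.

## III. Construction of Protocols

In Sections III-A to III-D, we consider fixed-fraction loss and put $e=m-k$. Section III-E treats independent loss.

### A. Preliminaries

Let $q\ge m$ be a prime, let $\alpha_1,\dots,\alpha_m\in\mathbb F_q$ be distinct, and let $\chi(a)=\exp(2\pi\sqrt{-1}\,a/q)$.

Let $V$ be the space of polynomials over $\mathbb F_q$ in $z_1,\dots,z_n$ with degree less than $k$ in each variable. Its dimension is $k^n$. For $x\in V$, let $x|_{t,j}$ be the polynomial obtained by setting $z_t=\alpha_j$. It has $k^{n-1}$ coefficients.

Define
$$J=\{a\in\mathbb Z^n: e\le a_t\le k-1\text{ for all }t\},\qquad |J|=((k-e)^+)^n=\lambda^nk^n .$$
Let $\pi:V\to\mathbb F_q^J$ extract the coefficients whose exponents lie in $J$.

**Lemma III.1.** *Let $S_1,\dots,S_n$ be $k$-subsets of $[m]$.*

*(a) For each $t$, the map $x\mapsto(x|_{t,j})_{j\in S_t}$ is a bijection from $V$ to $\mathbb F_q^{k^n}$.*

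*(b) The subspace $N=\{y\in V: y|_{t,j}=0\text{ for all }t\text{ and all }j\notin S_t\}$ satisfies $\pi(N)=\mathbb F_q^J$.*

*Proof.* Part (a) is Lagrange interpolation in $z_t$. Part (b) is trivial if $J$ is empty. Otherwise, for $e\le c\le k-1$, define
$$\varphi_{t,c}(z)=z^c-\Big(z^c\bmod\prod_{j\notin S_t}(z-\alpha_j)\Big).$$
This polynomial vanishes at $\alpha_j$ for every $j\notin S_t$, and its only term of degree at least $e$ is $z^c$. Thus, for $a\in J$, the product $\prod_t\varphi_{t,a_t}(z_t)$ lies in $N$, and $\pi$ maps it to the unit vector at $a$. ∎

### B. Protocol with an encoded GHZ state

This protocol is defined for every $n\ge2$. Each file is written as $W_i=(w_{i,1},\dots,w_{i,n})$, where $w_{i,1},\dots,w_{i,n-1}\in V$ and $w_{i,n}\in\mathbb F_q^J$. The servers share the GHZ state
$$|V|^{-1/2}\sum_{x\in V}|x\rangle^{\otimes n}.$$

*1) Protocol.*

**Step 1.** The user draws a uniformly random matrix $r\in\mathbb F_q^{f\times n}$. The query $Q_t$ is $r$ with $1$ added to its $(K,t)$ entry.

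**Step 2.** Server $t$ computes
$$u_t=\sum_{i=1}^f\sum_{j=1}^{n-1}Q_t(i,j)\,w_{i,j}\in V .$$
Servers $1$ and $n$ also compute
$$v_1=-\sum_{i=1}^fQ_1(i,n)\,w_{i,n},\qquad v_n=\sum_{i=1}^fQ_n(i,n)\,w_{i,n},$$
and the other servers put $v_t=0$. Server $t$ applies the unitary $|x\rangle\mapsto\chi(v_t\cdot\pi(x))\,|x+u_t\rangle$.

**Step 3.** Server $t$ applies the isometry $|x\rangle\mapsto\bigotimes_{j=1}^m\big|\,x|_{t,j}\big\rangle$ and sends the $j$-th factor as its $j$-th packet.

**Step 4.** Using Lemma III.1(a), the user labels the computational basis of each $B_t$ by $V$. For each $t<n$, the user measures the label of $B_t$ minus the label of $B_n$. The user also measures, for $y\in N$, the operators
$$T_y:\ |x_1,\dots,x_n\rangle\mapsto|x_1+y,\dots,x_n+y\rangle .$$
All these observables commute.

*2) Security.* The queries give $u_t-u_n=w_{K,t}$ for $t<n$, and $\sum_tv_t=w_{K,n}$. Put $d_t=u_t-u_n$, so that $d_n=0$. After a change of the summation variable, the state following Step 2 is, up to a global phase,
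$$|V|^{-1/2}\sum_{x\in V}\chi(w_{K,n}\cdot\pi(x))\bigotimes_{t=1}^n|x+d_t\rangle.\tag{2}$$
It depends only on $W_K$. Hence $S_{\rm serv}=0$, even if every packet arrives. Each $Q_t$ is uniform given $K$, so $S_{\rm user}=0$.

For correctness, fix $S$ and let $F_t(x)=(x|_{t,j})_{j\notin S_t}$. With the labels of Step 4, the joint state of the received and lost packets is
$$|\psi\rangle=|V|^{-1/2}\sum_{x\in V}\chi(w_{K,n}\cdot\pi(x))\bigotimes_{t=1}^n|x+d_t\rangle_{B_t}\,|F_t(x+d_t)\rangle_{E_t}.$$
The difference measurements return $w_{K,1},\dots,w_{K,n-1}$ with certainty and do not disturb this state. For $y\in N$, we have $F_t(y)=0$ for every $t$. Substituting $x-y$ for $x$ therefore gives
$$T_y|\psi\rangle=\chi(-w_{K,n}\cdot\pi(y))\,|\psi\rangle .$$
By Lemma III.1(b), these eigenvalues determine $w_{K,n}$. Thus the protocol has no error for any $S$.

*3) Upload cost, download cost, and rate.* We have $U=n^2f\log q$, $D=nmk^{n-1}\log q$ and $L=(n-1+\lambda^n)k^n\log q$. The rate is
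$$\frac pn\,(n-1+\lambda^n).$$
This equals the value of $C_{\rm sym}$ in (1) unless $n=2$ and $1/2<p<1$.

### C. Protocol with an array of EPR pairs

Let $n=2$. We use the following result of [4, Section III]. For every $\ell\ge2$, there is a two-server protocol for files in $\mathbb Z_\ell^2$ that uses one maximally entangled pair of dimension $\ell$. Each query is independent of $K$, the queries do not depend on $\ell$, and each server sends its half of the pair. The user receives an element of the generalized Bell basis that, given $(K,Q)$, is an injective function of $W_K$ alone.

Let each file be a pair of polynomials in $z_1,z_2$ of degree less than $k$ in each variable. For every $(a,b)\in[m]^2$, the servers run the above protocol with $\ell=q$ on the values $W_i(\alpha_a,\alpha_b)\in\mathbb F_q^2$. All $m^2$ runs use the same queries.

Packet $a$ of server 1 contains its halves from row $a$. Packet $b$ of server 2 contains its halves from column $b$. The user receives both halves at every position in $S_1\times S_2$. Bell measurements reveal $W_K$ on this $k\times k$ grid, and interpolation recovers $W_K$.

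Both secrecy conditions are inherited from the single run. Since $L=2k^2\log q$ and $D=2m^2\log q$, the rate is $p^2$. For $p\ge1/2$, this equals $\frac p2(1+\tau_2)$.

### D. Protocol without server secrecy

The protocol of [2] has zero error, perfect user secrecy, classical answers of equal length, and rate $(1-n^{-1})/(1-n^{-f})$. Run it on sufficiently many blocks with the same queries. Each server divides its answer into $k$ pieces, encodes them by an $[m,k]$ Reed–Solomon code, and sends the result in the computational basis. The user recovers every answer, so the rate is $p(1-n^{-1})/(1-n^{-f})$.

### E. Upload cost and independent loss

Each of the three protocols can be run on many blocks in parallel with the same queries and fresh shared states. The $j$-th packets of all blocks form one packet. This preserves the rate and the security, while $L\to\infty$ and $U/D\to0$.

Under independent loss, take $k=\lfloor pm-m^{2/3}\rfloor$ and let $m\to\infty$. By Chebyshev's inequality, the probability that every server delivers at least $k$ packets tends to $1$. The user then decodes from $k$ packets of each server. Extra packets do not harm server secrecy, which was proved for the complete answers. The rates are continuous in $k/m$, so (1) is achieved.

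*Proof of Corollary II.2.* The converse in Section IV holds for all packet dimensions.

The rates $p(1-n^{-1})$ and $p(1-n^{-1})/(1-n^{-f})$ are achieved by the classical protocols of [3] and [2], respectively, if each server protects its answer with a capacity-achieving code for the $d$-ary erasure channel. This settles $p\le1/2$.

For $n=2$, it remains to achieve $p^2$ with server secrecy. Encode every file by a capacity-achieving code for the $d^2$-ary erasure channel with erasure probability $1-p^2$. Run the protocol of [4] with $\ell=d$ on each coordinate, using the same queries. Both halves of a pair arrive with probability $p^2$, independently across coordinates, and the user then obtains that coordinate of the encoded $W_K$. ∎

## IV. Converse

### A. An entropy inequality

The converse rests on the following inequality, which limits how much purer the received answers can be jointly than individually. Its proof is in the Appendix.

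**Proposition IV.1.** *For every state on $A_1\cdots A_n$, in both loss models,*
$$H(B\mid S)\ \ge\ \frac{1-\tau}{n}\sum_{t=1}^nH(B_t\mid S_t).\tag{3}$$

The constant is optimal. A larger constant in the argument below would give an upper bound smaller than the rates of Section III.

### B. Proof of the upper bounds

Consider a sequence of protocols with $L\to\infty$, $P_{\rm err}\to0$ and $S_{\rm user}\to0$. We write $o$ for any quantity that is $o(L+D)$ along the sequence. The symbols $H_i$ and $I_i$ denote entropy and mutual information conditioned on $Q$, $S$ and the event $K=i$.

The reduced state of $A_t$ given $(W,Q)$ depends only on $(W,Q_t)$. For $0\le j\le f$, define
$$g_{t,j}(q_t)=H(B_t\mid W_{\le j},S_t,Q_t=q_t),\qquad s_j=\frac1n\sum_{t=1}^n\mathbb E\,g_{t,j}(Q_t).$$
The expected value of $\log\dim B_t$ is $p\log\dim A_t$, so $0\le g_{t,j}\le p\log\dim A_t$. Conditioning on more files does not increase entropy. Hence
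$$0\le s_f\le\dots\le s_0\le pD/n.\tag{4}$$

By Pinsker's inequality, the law of $Q_t$ given $K=i$ is within total variation distance $\sqrt{fS_{\rm user}}$ of its unconditional law. Therefore, for all $i$ and $j$,
$$\frac1n\sum_{t=1}^nH_i(B_t\mid W_{\le j})=s_j+o.\tag{5}$$
The error probability given $K=i$ is at most $fP_{\rm err}$. Fano's inequality and data processing give
$$H_i(W_i\mid B)=o.\tag{6}$$

Fix $i\in[f]$. From (6) and the independence of the files,
$$L\le I_i(W_i;B\mid W_{<i})+o=H_i(B\mid W_{<i})-H_i(B\mid W_{\le i})+o .$$
By subadditivity and (5), the first entropy is at most $ns_{i-1}+o$. For the second, we have
$$\begin{aligned}
H_i(B\mid W_{\le i})&=I_i(W_{>i};B\mid W_{\le i})+H_i(B\mid W)\\
&\ge\frac1n\sum_tI_i(W_{>i};B_t\mid W_{\le i})+\frac{1-\tau}{n}\sum_tH_i(B_t\mid W)\\
&=(s_i-s_f)+(1-\tau)s_f+o .
\end{aligned}$$
The inequality uses data processing, and Proposition IV.1 for each value of $(W,Q)$. We obtain
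$$L\le ns_{i-1}-s_i+\tau s_f+o\qquad(i=1,\dots,f).\tag{7}$$

*1) Without server secrecy.* Let $\sigma=\sum_{i=1}^fn^{-i}$, so that $(n-1)\sigma=1-n^{-f}$. Multiplying (7) by $n^{-i}$ and summing over $i$ gives
$$\sigma L\le s_0-n^{-f}s_f+\tau\sigma s_f+o=(s_0-s_f)+(n-1+\tau)\sigma s_f+o .$$
By (4),
$$L\le\frac{pD}{n}\max\left\{\frac1\sigma,\ n-1+\tau\right\}+o .$$
Since $1/(n\sigma)=(1-n^{-1})/(1-n^{-f})$, this is the upper bound on $C$ in (1).

*2) With server secrecy.* Suppose also that $S_{\rm serv}/L\to0$. Applying (5) with $i=1$, we have
$$\begin{aligned}
s_{f-1}-s_f&=\frac1n\sum_tI_1(W_f;B_t\mid W_{<f})+o\\
&\le I_1(W_{>1};B\mid W_1)+o\\
&\le I_1(W_{>1};B)+H_1(W_1\mid B)+o\\
&\le fS_{\rm serv}+o .
\end{aligned}$$
The second line uses data processing, the chain rule and $f\ge2$. The third uses that the files are classical and independent, and the fourth uses (6).

Thus $s_{f-1}=s_f+o$. Now (7) with $i=f$, together with (4), gives
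$$L\le(n-1+\tau)s_f+o\le\frac pn(n-1+\tau)D+o .$$
This is the upper bound on $C_{\rm sym}$ in (1). ∎

**Remark IV.1.** For classical answers, $H(B\mid S)\ge H(B_t\mid S_t)$ for every $t$. Hence (3), and the whole proof above, hold with $\tau=0$. The protocols of [2], [3], combined with erasure codes, attain the resulting bounds. This gives the classical column of Table I.

## V. Two-Round QPIR with Packet Loss

In the lossless case, multi-round QPIR has the same capacity as one-round QPIR [4]. We show that this fails under loss.

We use the multi-round model of [4] with lossy answers, so a second classical query may depend on which first-round packets arrived. In our protocol, server 1 sends its $m$ packets in the first round, and the other servers send theirs in the second. Each server thus faces the same loss as before. User secrecy refers to both queries that a server receives.

**Theorem V.1.** *Let $1/2<p<1$ and $n,f\ge2$. In both loss models, two-round protocols with perfect user secrecy and perfect server secrecy achieve the rate*
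$$\frac pn\,(n-1+\lambda^{n-1})>C_{\rm sym}.$$
*The error probability is zero under fixed-fraction loss and tends to zero under independent loss.*

*Proof.* Consider fixed-fraction loss. Define $V'$, $J'$, $\pi'$ and $N'$ as in Section III-A, using only the variables $z_2,\dots,z_n$. Let $G=(V')^{n-1}\times\mathbb F_q^{J'}$.

Each file consists of $k$ elements of $G$. It is encoded by an $[m,k]$ Reed–Solomon code into blocks $W_i^{(1)},\dots,W_i^{(m)}\in G$. The servers share $m$ GHZ states over $V'$.

*Round 1.* The user sends the queries of Step 1 in Section III-B. For each $a\in[m]$, every server applies Step 2 to its share of the $a$-th GHZ state, using the blocks $W_i^{(a)}$. Server 1 sends its $a$-th share, without encoding, as its $a$-th packet.

*Round 2.* The user announces $S_1$. Each server $t\ge2$ applies Step 3 to its $k$ shares indexed by $a\in S_1$. Its $j$-th packet consists of the $k$ resulting restrictions at $z_t=\alpha_j$.

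For each $a\in S_1$, no part of the share of server 1 is lost. Step 4 with $N'$ in place of $N$ therefore recovers $W_K^{(a)}$, by Lemma III.1 in $n-1$ variables. These $k$ blocks determine $W_K$.

The set $S_1$ is independent of $(K,Q)$, so user secrecy is perfect. By (2), the joint state of all shares depends only on $W_K$, so server secrecy is perfect.

Every packet has $k^{n-1}$ qudits. Hence $D=nmk^{n-1}\log q$ and $L=k\,(n-1+\lambda^{n-1})k^{n-1}\log q$, which gives the stated rate. Under independent loss, we choose $k$ as in Section III-E, and the user announces $k$ of the indices that arrived.

Finally, $\lambda^{n-1}>\lambda^n=\tau$ for $n\ge3$, and $\lambda=(2p-1)/p>2p-1=\tau$ for $n=2$. ∎

## VI. Conclusion

We have determined the one-round capacities of QPIR and symmetric QPIR with non-colluding entangled servers under packet loss, for packets of unrestricted size. Entanglement improves symmetric retrieval exactly when more than half of each answer arrives. In that range, the capacity is attained by an array of EPR pairs for two servers, and by an encoded GHZ state for three or more.

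Three questions are not settled here. First, for $n\ge3$ and $1/2<p<1$, our protocol uses packets that grow with the block length, and we do not know whether (1) is attained when qubits are erased individually. Secondly, Theorem V.1 is only an achievability result, and the multi-round capacity under loss remains open. Thirdly, colluding servers would require a version of Proposition IV.1 with the joint entropies of colluding sets on its right-hand side.

## Appendix: Proof of Proposition IV.1

We use strong subadditivity [18] and its equivalent form, weak monotonicity: for disjoint systems $X,Y,Z$,
$$H(ZX)+H(ZY)\ge H(X)+H(Y).\tag{8}$$
We also use the following standard inequality of Han–Shearer type (see, e.g., [15]).

**Lemma A.1.** *Let $Z$ and $X_j$ $(j\in T)$ be disjoint systems. Let $T'$ be a random subset of $T$ that contains each element with probability $\mu$. Then*
$$\mathbb E\,H(ZX_{T'})\ge(1-\mu)H(Z)+\mu H(ZX_T).$$

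*Proof.* Order $T$. The chain rule and strong subadditivity give
$$H(X_{T'}\mid Z)\ge\sum_{j\in T'}H\big(X_j\mid Z\,X_{\{i\in T:\,i<j\}}\big).$$
The expectation of the right-hand side is $\mu H(X_T\mid Z)$. ∎

Let $R$ purify the given state. We write $\bar H$ for entropy averaged both over $S$ and over a uniformly random relabeling of the $n$ servers. Every expression in $\bar H$ is then invariant under permutations of the server indices. Put $b=\bar H(B_1)$. The claim (3) becomes
$$\bar H(B)\ge(1-\tau)\,b .$$

**Case $p\le1/2$.** In both loss models, $[m]\setminus S_1$ contains a random subset with the same law as $S_1$. Under fixed-fraction loss, take a uniform $k$-subset of it. Under independent loss, keep each of its elements with probability $p/\varepsilon$.

Let $B_1'$ be the corresponding packets. Apply (8) with $Z=B_2\cdots B_n$, $X=B_1$ and $Y=B_1'$. Averaging gives $2\bar H(B)\ge2b$, which is the claim because $\tau=0$.

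**Case $p>1/2$.** We first prove three inequalities. In each, $Z$ is a system formed from some of $R$ and the systems $A_s,B_s,E_s$ with $s\ne t$, using at most one system from each server.

The complement of $S_t$ contains each index with probability $\varepsilon$. Lemma A.1 with $T=[m]$ gives
$$\bar H(ZE_t)\ge p\,\bar H(Z)+\varepsilon\,\bar H(ZA_t).\tag{9}$$

A set with the law of $[m]\setminus S_t$ can also be drawn from within $S_t$. Under fixed-fraction loss, take a uniform $(m-k)$-subset of $S_t$. Under independent loss, keep each element with probability $\varepsilon/p$. In both cases, each element of $S_t$ is kept with probability $\varepsilon/p=1-\lambda$. Lemma A.1 with $T=S_t$ gives
$$\bar H(ZE_t)\ge\lambda\,\bar H(Z)+(1-\lambda)\,\bar H(ZB_t).\tag{10}$$

Suppose that $Z$ also contains nothing from some server $s\ne t$. Exchanging the labels $s$ and $t$ shows that $\bar H(ZB_s)=\bar H(ZB_t)$. Hence (8) with $X=B_s$ and $Y=B_t$ gives
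$$\bar H(ZB_t)\ge b.\tag{11}$$

Now define
$$h_t=\bar H(RE_1\cdots E_t),\qquad c_t=\bar H(RE_1\cdots E_{t-1}B_t).$$
We have $h_0=H(R)\ge0$, and $h_n=\bar H(B)$ by purity. By (10),
$$h_t\ge\lambda h_{t-1}+(1-\lambda)c_t.\tag{12}$$
For $t<n$, inequality (11) with $s=n$ gives $c_t\ge b$. By induction,
$$h_{n-1}\ge(1-\lambda^{n-1})\,b.\tag{13}$$
Inequality (11) does not apply directly to $c_n$, since no server is left out. The last step therefore depends on $n$.

*Two servers.* By purity, $\bar H(RE_1A_2)=\bar H(B_1)=b$. From (9) and (13),
$$h_2\ge p\,h_1+\varepsilon b\ge p(1-\lambda)b+\varepsilon b=2\varepsilon b=(1-\tau_2)\,b .$$

*Three or more servers.* Applying (9) to server 1 and then using purity, we have
$$\begin{aligned}
c_n&\ge p\,\bar H(RE_2\cdots E_{n-1}B_n)+\varepsilon\,\bar H(RA_1E_2\cdots E_{n-1}B_n)\\
&=p\,\bar H(RE_2\cdots E_{n-1}B_n)+\varepsilon\,\bar H(B_2\cdots B_{n-1}E_n).
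\end{aligned}$$
Server 1 is absent from both terms of the last line. The first term contains $B_n$, and the second contains $B_2$ because $n\ge3$. By (11) with $s=1$, both entropies are at least $b$. Thus $c_n\ge b$, and (12) and (13) give
$$h_n\ge(1-\lambda^n)\,b=(1-\tau_n)\,b .$$
This completes the proof. ∎
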